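\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Clusterability of Bernoulli Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample from a Bernoulli Mixture Model (BMM) is a binary vector whose coordinates are independent given a hidden label. Najafi, Motahari and Rabiee gave conditions under which such samples can be clustered almost correctly without knowing the number of clusters. We prove their theorem in about a page, using only Hoeffding's inequality, the union bound and the pigeonhole principle. The idea is to compare plain averages of sub-matrices of the data. The proof also improves the bounds. For error rate $\epsilon$, failure probability $\zeta$ and dimension $L$, with the other parameters fixed, $O(\log(1/\epsilon))$ informative dimensions and $O(\epsilon^{-1}\log(L/\zeta))$ samples suffice, and the number of clusters is recovered exactly.
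\end{abstract}

\section{Introduction}
\label{sec:intro}

Model-based clustering asks which component of a mixture produced each observation. For binary data the basic model is the Bernoulli Mixture Model (BMM). Clustering it is delicate when the few coordinates that distinguish the components are hidden among many that do not.

Write $[m]:=\{1,\ldots,m\}$. A BMM $\mathcal{B}(K,\boldsymbol{P},\boldsymbol{w})$ has $K$ components, a frequency matrix $\boldsymbol{P}\in[0,1]^{K\times L}$ and a probability vector $\boldsymbol{w}=(w_1,\ldots,w_K)$. A dataset of $n$ i.i.d.\ samples is a matrix $\boldsymbol{\mathcal{X}}=(X_{i,\ell})\in\{0,1\}^{n\times L}$ generated in two steps. First, hidden labels $Z_1,\ldots,Z_n\in[K]$ are drawn independently from $\boldsymbol{w}$. Then, given the labels, all entries are drawn independently with
\[
X_{i,\ell}\sim\mathrm{Bern}(P_{Z_i,\ell}).
\]
We call $T_k:=\{i:Z_i=k\}$ the $k$th \emph{class}, and reserve the word \emph{cluster} for the sets of rows that an algorithm returns.

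The task is to recover the classes up to a fraction $\epsilon$ of errors, with probability at least $1-\zeta$, without knowing $K$, $\boldsymbol{P}$ or $\boldsymbol{w}$. Running time is unrestricted. The main theorem of Najafi, Motahari and Rabiee \cite{nmr} says that, under a separation condition, this takes a number of samples polynomial in $1/\epsilon$ and logarithmic in $L/\zeta$. We give an elementary proof of a stronger statement. Its only external ingredient is Hoeffding's inequality \cite{hoeffding}: if $\bar Y$ is the average of $m$ independent $[0,1]$-valued random variables, then
\begin{equation}
\label{eq:hoeffding}
\mathbb{P}\left\{|\bar Y-\mathbb{E}\bar Y|\ge t\right\}\le 2e^{-2mt^2}\qquad\text{for all }t>0.
\end{equation}

Section \ref{sec:related} reviews earlier work and credits the ideas we borrow. Section \ref{sec:main} states the result and the algorithm, Section \ref{sec:proof} gives the proof, and Section \ref{sec:conc} concludes. Two short lemmas are proved in Appendix \ref{sec:aux}.

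\section{Related Works}
\label{sec:related}

The closest work is \cite{nmr}, and we know of no other proof of its main theorem. Its algorithm searches through partitions into large clusters, in order of increasing cluster number, and tests each cluster for purity. We keep this search, and also the routine estimate showing that every class is large. What we replace is the test. In \cite{nmr} it is the maximum, over column subsets, of an empirical total correlation. Its analysis needs entropy lower bounds for mixtures, concentration of a nonlinear function of an empirical distribution, and a union bound over all candidate partitions. None of these is needed here.

Our test is a variant of the \emph{resilience} criterion of Steinhardt, Charikar and Valiant \cite{scv}, which asks all large subsets of a set to have nearly the same mean. The principle that any resilient set will do, because overlapping resilient sets have close means, is theirs. Their application to the stochastic block model \cite[Section 7.3]{scv} also uses a truncated $\ell_1$ norm and a union bound much like the one in our Lemma \ref{lem:prob}. Scanning the averages of all sub-matrices of a given size is standard in sub-matrix detection; see Butucea and Ingster \cite{bi}. Our contribution is to show that these ideas give the theorem of \cite{nmr} directly. We use no result of these papers.

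Mixtures of product distributions have also been clustered by spectral methods \cite{bcfz,mitra}. Those analyses bound the operator norm of the whole noise matrix, which in general grows like $\sqrt{L}$, whereas the sample size here may grow only like $\log L$. Other works learn the distribution or its parameters \cite{fos,cr,gjmrs}. Clustering with few informative coordinates has been studied for Gaussian mixtures in \cite{asw,egv}.

\section{Main Result}
\label{sec:main}

We use the notions of accuracy and separation from \cite{nmr}. Throughout, logarithms are natural, $\epsilon,\zeta\in(0,1)$ and $\alpha,\delta\in(0,1]$. Nothing is lost by these ranges: the task is vacuous if $\epsilon\ge1$ or $\zeta\ge1$, and $\delta>1$ forces $K=1$.

\begin{definition}[Pureness and correctness]
A set of rows $A\subseteq[n]$ is $\epsilon$-pure if $|A\setminus T_k|\le\epsilon|A|$ for some $k$. An algorithm is $\epsilon$-correct on $\boldsymbol{\mathcal{X}}$ if it returns a partition of $[n]$ into $\epsilon$-pure clusters.
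\end{definition}

\begin{definition}[Separability]
For $\mathcal{L}\le L$, the matrix $\boldsymbol{P}$ is $(\mathcal{L},\delta)$-separable if, whenever $k\ne k'$, at least $\mathcal{L}$ columns $\ell$ satisfy $|P_{k,\ell}-P_{k',\ell}|\ge\delta$.
\end{definition}

Singletons are always pure, so a meaningful guarantee must also control the number of clusters. Both statements below do so.

\begin{thm}[Clusterability of BMMs]
\label{thm:main}
Let $\boldsymbol{\mathcal{X}}$ consist of $n$ i.i.d.\ samples from $\mathcal{B}(K,\boldsymbol{P},\boldsymbol{w})$, where $\boldsymbol{P}$ is $(\mathcal{L},\delta)$-separable and $w_k\ge\alpha$ for all $k$. Suppose that
\begin{equation}
\label{eq:hyp}
\mathcal{L}\ge\frac{32}{\delta^2}\log\frac{2e}{\epsilon\alpha^2}
\qquad\text{and}\qquad
n\ge\frac{32}{\epsilon\alpha^2\delta^2}\log\frac{4L}{\alpha\zeta}.
\end{equation}
Then, with probability at least $1-\zeta$, Algorithm \ref{alg:main} returns exactly $K$ clusters, each of which is $\epsilon$-pure and has at least $\alpha n/2$ rows. The algorithm is given only $\boldsymbol{\mathcal{X}}$, $\mathcal{L}$, $\delta$, $\alpha$ and $\epsilon$.
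\end{thm}

The theorem of \cite{nmr} follows, with explicit constants that do not depend on $\epsilon$ or $\zeta$.

\begin{corl}[Theorem 1 of \cite{nmr}]
\label{cor:nmr}
In the setting of Theorem \ref{thm:main}, put $B=C=64/(\alpha^5\delta^2)$ and replace \eqref{eq:hyp} by
\[
\mathcal{L}\ge\frac{B\log^3(1/\epsilon)}{\epsilon^{2+\frac{1-\alpha}{2(\alpha\delta)^2}}}
\qquad\text{and}\qquad
n\ge\frac{C\log^3(1/\epsilon)}{\epsilon^{2+\frac{1-\alpha}{2(\alpha\delta)^2}}}\log\frac{L}{\zeta}.
\]
Then there is an algorithm with the same inputs that, with probability at least $1-\zeta$, is $\epsilon$-correct on $\boldsymbol{\mathcal{X}}$ and returns at most $K$ clusters, each with at least $\alpha n/2$ rows.
\end{corl}

\subsection{Algorithm}

Set
\begin{equation}
\label{eq:rd}
r:=\left\lceil\epsilon\alpha^2n/2\right\rceil
\qquad\text{and}\qquad
d:=\left\lceil\mathcal{L}/2\right\rceil.
\end{equation}
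A \emph{block} is a pair $(R,S)$ consisting of a set $R$ of $r$ rows and a set $S$ of $d$ columns. Its average is
\[
\bar X(R,S):=\frac{1}{rd}\sum_{i\in R}\sum_{\ell\in S}X_{i,\ell}.
\]

\begin{definition}[Flatness]
A set of rows $A$ is flat if $|\bar X(R,S)-\bar X(R',S)|\le\delta/2$ for every two blocks $(R,S)$ and $(R',S)$ with the same columns and with $R,R'\subseteq A$.
\end{definition}

Flatness can be checked from the data by a finite search. Algorithm \ref{alg:main} uses it as its purity test.

\begin{algorithm}[h]
\caption{Clustering into flat sets}
\label{alg:main}
\begin{algorithmic}
\STATE Inputs: $\boldsymbol{\mathcal{X}}$, $\mathcal{L}$, $\delta$, $\alpha$ and $\epsilon$.
\STATE Compute $r$ and $d$ from \eqref{eq:rd}.
\STATE List all partitions of $[n]$ into flat sets of size at least $\alpha n/2$.
\STATE Output: a listed partition with the fewest parts, or $\{[n]\}$ if the list is empty.
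\end{algorithmic}
\end{algorithm}

\subsection{Discussions}

The test works because a block has $rd$ entries but is specified by only $r+d$ indices. A block average strays from its expectation with probability exponentially small in $rd$, while the logarithm of the number of blocks is at most $r\log(en/r)+d\log L$. So all block averages are accurate at once as soon as $\delta^2d\gtrsim\log(en/r)$ and $\delta^2r\gtrsim\log L$. These are the two conditions in \eqref{eq:hyp}. The rest of the argument is deterministic, and therefore applies to clusters chosen after looking at the data.

We use independence of the entries only conditionally on the labels. This avoids a difficulty in the arXiv version of \cite{nmr}, where the proof of Lemma 3 treats disjoint sets of columns of a mixture sample as independent. They need not be: in a mixture of the all-zero and all-one vectors, all columns coincide.

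\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Note that $K\le1/\alpha$, since the weights sum to one. Given the labels, the expectation of $\bar X(R,S)$ is
\[
\mu(R,S):=\frac{1}{rd}\sum_{i\in R}\sum_{\ell\in S}P_{Z_i,\ell}.
\]
There are two error events:
\begin{itemize}
\item $\mathcal{E}_1$: some block satisfies $|\bar X(R,S)-\mu(R,S)|\ge\delta/4$.
\item $\mathcal{E}_2$: some class has fewer than $\alpha n/2$ rows.
\end{itemize}
The first lemma says that both are unlikely. The second says that the test works outside $\mathcal{E}_1$. Their proofs are in Appendix \ref{sec:aux}.

\begin{lemma}
\label{lem:prob}
Under \eqref{eq:hyp}, each of $\mathcal{E}_1$ and $\mathcal{E}_2$ has probability at most $\zeta/2$.
\end{lemma}

\begin{lemma}
\label{lem:test}
Outside $\mathcal{E}_1$, every class is flat, and no flat set contains $r$ rows from each of two different classes.
\end{lemma}

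\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:prob}, with probability at least $1-\zeta$ neither error event occurs. Assume this. The classes are then flat and have at least $\alpha n/2$ rows each, so the true partition is on the algorithm's list. Hence the output is a listed partition with at most $K$ clusters.

Let $A$ be an output cluster. By Lemma \ref{lem:test}, every class except at most one has at most $r-1<\epsilon\alpha^2n/2$ rows in $A$. So, for some $k$,
\[
|A\setminus T_k|\le K\cdot\frac{\epsilon\alpha^2n}{2}\le\epsilon\cdot\frac{\alpha n}{2}\le\epsilon|A|,
\]
and $A$ is $\epsilon$-pure.

Finally, by the pigeonhole principle each class has at least $\alpha n/(2K)\ge\epsilon\alpha^2n/2$ rows, and hence at least $r$ rows, in some cluster. By Lemma \ref{lem:test}, these clusters are different for different classes. So there are exactly $K$ clusters.
\end{proof}

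It remains to compare the two sets of hypotheses.

\begin{proof}[Proof of Corollary \ref{cor:nmr}]
If $\epsilon\ge1-\alpha$, return the single cluster $[n]$. It is $\epsilon$-pure, because the largest class has at least $n/K\ge\alpha n$ rows.

If $\epsilon<1-\alpha$, then $\log(1/\epsilon)\ge\alpha$. The exponent of $\epsilon$ in the hypotheses is at least $1$, so they give
\[
\mathcal{L}\ge\frac{32}{\delta^2}\cdot\frac{2}{\epsilon\alpha^2}
\qquad\text{and}\qquad
n\ge\frac{32}{\epsilon\alpha^2\delta^2}\log\frac{L^2}{\zeta^2}.
\]
These imply \eqref{eq:hyp}, since $x\ge\log(ex)$ for $x>0$ and $L\ge\mathcal{L}\ge4/\alpha$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The clusterability theorem of \cite{nmr} follows from the fact that all sufficiently large blocks of the data have accurate averages. Testing these averages shortens the proof. It also lowers the required number of informative dimensions from polynomial to logarithmic in $1/\epsilon$, and makes the sample size polynomial in $1/\epsilon$, $1/\alpha$ and $1/\delta$ jointly. Like the algorithm of \cite{nmr}, ours is an exhaustive search. We make no claim of computational efficiency, or of optimality of the bounds in \eqref{eq:hyp}.

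\begin{thebibliography}{99}

\bibitem{nmr} A.~Najafi, S.~A.~Motahari and H.~R.~Rabiee, ``Reliable clustering of Bernoulli mixture models,'' \emph{Bernoulli}, vol.~26, no.~2, pp.~1535--1559, 2020. arXiv:1710.02101.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{scv} J.~Steinhardt, M.~Charikar and G.~Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{ITCS}, 2018. Section numbers refer to arXiv:1703.04940.

\bibitem{bi} C.~Butucea and Yu.~I.~Ingster, ``Detection of a sparse submatrix of a high-dimensional noisy matrix,'' \emph{Bernoulli}, vol.~19, no.~5B, pp.~2652--2688, 2013.

\bibitem{bcfz} A.~Blum, A.~Coja-Oghlan, A.~Frieze and S.~Zhou, ``Separating populations with wide data: A spectral analysis,'' \emph{Electron. J. Statist.}, vol.~3, pp.~76--113, 2009.

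\bibitem{mitra} P.~Mitra, ``A simple algorithm for clustering discrete distributions,'' arXiv:2604.23512, 2026.

\bibitem{fos} J.~Feldman, R.~O'Donnell and R.~A.~Servedio, ``Learning mixtures of product distributions over discrete domains,'' \emph{SIAM J. Comput.}, vol.~37, no.~5, pp.~1536--1564, 2008.

\bibitem{cr} K.~Chaudhuri and S.~Rao, ``Learning mixtures of product distributions using correlations and independence,'' in \emph{COLT}, 2008.

\bibitem{gjmrs} S.~L.~Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani and L.~J.~Schulman, ``Identification of mixtures of discrete product distributions in near-optimal sample and time complexity,'' in \emph{COLT}, 2024.

\bibitem{asw} M.~Azizyan, A.~Singh and L.~Wasserman, ``Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation,'' arXiv:1306.2035, 2013.

\bibitem{egv} B.~Even, C.~Giraud and N.~Verzelen, ``Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering,'' arXiv:2506.13647, 2025.

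\end{thebibliography}

\appendix
\section{Proofs of the Auxiliary Lemmas}
\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:prob}]
From \eqref{eq:hyp} and \eqref{eq:rd},
\[
e^{d\delta^2/16}\ge\frac{2e}{\epsilon\alpha^2}\ge\frac{en}{r}
\qquad\text{and}\qquad
e^{r\delta^2/16}\ge\frac{4L}{\zeta}.
\]
Condition on the labels. Each block then has $rd$ independent entries, and there are $\binom nr\binom Ld\le(en/r)^rL^d$ blocks. By \eqref{eq:hoeffding} with $t=\delta/4$ and the union bound, $\mathcal{E}_1$ has conditional probability at most
\[
2\left(\frac{en}{r}\right)^{r}L^d\,e^{-rd\delta^2/8}
=2\left(\frac{en}{r}\,e^{-d\delta^2/16}\right)^{r}\left(L\,e^{-r\delta^2/16}\right)^{d}
\le2\left(\frac{\zeta}{4}\right)^{d}\le\frac{\zeta}{2}.
\]
Averaging over the labels gives $\mathbb{P}\{\mathcal{E}_1\}\le\zeta/2$.

Next, $|T_k|/n$ is an average of $n$ independent indicators with mean $w_k\ge\alpha$. Also, \eqref{eq:hyp} gives $e^{-\alpha^2n/2}\le\alpha\zeta/4$. By \eqref{eq:hoeffding} with $t=\alpha/2$ and a union bound over the $K\le1/\alpha$ classes, $\mathbb{P}\{\mathcal{E}_2\}\le2Ke^{-\alpha^2n/2}\le\zeta/2$.
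\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $R\subseteq T_k$ and $R'\subseteq T_{k'}$ have $r$ rows each. Outside $\mathcal{E}_1$, for every set $S$ of $d$ columns, $\bar X(R,S)-\bar X(R',S)$ differs by less than $\delta/2$ from
\[
\mu(R,S)-\mu(R',S)=\frac1d\sum_{\ell\in S}\left(P_{k,\ell}-P_{k',\ell}\right).
\]
If $k=k'$, this quantity is zero for every $S$. Hence each class is flat.

If $k\ne k'$, at least $\mathcal{L}$ of the differences $P_{k,\ell}-P_{k',\ell}$ have absolute value at least $\delta$. At least $d=\lceil\mathcal{L}/2\rceil$ of these have the same sign; let $S$ consist of $d$ such columns. The displayed quantity then has absolute value at least $\delta$, so $|\bar X(R,S)-\bar X(R',S)|>\delta/2$. Hence no flat set contains both $R$ and $R'$.
\end{proof}

\end{document}
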